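# The role of error overlap in the generalization of perturbed deep networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterji, Neyshabur and Sedghi bound the generalization gap of a network whose modules are partly rewound to initialization and then perturbed by Gaussian noise. Their bound has order $\sqrt{K/m}$, where $K$ measures criticality and $m$ is the sample size. The sharpest general PAC-Bayesian inequalities give $\sqrt{L_SK/m}+K/m$, where $L_S$ is the perturbed training error, and this is unimprovable for general posteriors. We improve it for Gaussian noise, for every architecture and under the zero-one loss. A training example misclassified with probability $p$ contributes $p^2\log(e/p)$ under the square root instead of $p$. Lower bounds match the new rate up to constants. We also bound the fraction of test examples misclassified with probability at least $\epsilon$, removing a factor $1/\epsilon$ from the complexity term.

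## 1 Introduction

A trained network often keeps its accuracy when its weights are perturbed, and some of its modules can be moved far back towards their initial values. How much does this robustness on the training set tell us about unseen data?

Chatterji et al. (2020) answered with a PAC-Bayesian bound, building on Langford and Caruana (2002) and Dziugaite and Roy (2017). Their main theorem covers any architecture and bounds the gap of the rewound, perturbed network by $O(\sqrt{K/m})$. The kl inequality (Seeger, 2002; Maurer, 2004) sharpens this to order
$$\sqrt{L_SK/m}+K/m. \tag{1}$$
For the zero-one loss and $L_S\le 1/2$, the refinements of Catoni (2007), Tolstikhin and Seldin (2013) and Jang et al. (2023) have the same order. Foong et al. (2021) study the limits of the standard proof.

The closest work to ours is by Haddouche et al. (2025). They use the Poincaré inequality of the posterior to bound the second moment of the loss by its squared mean plus a gradient term. This needs a loss with a square-integrable gradient, which excludes the zero-one loss. Lemire Paquin et al. (2026) also rely on smoothness. The probability that two posterior draws both err is used to bound majority votes (Lacasse et al., 2006; Masegosa et al., 2020), but those results do not improve (1). Other work changes the complexity measure itself (Pour and Ashtiani, 2022; Kuzborskij et al., 2024; Li and Xu, 2026) and is complementary to ours.

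Consider two perturbed networks with 1% training error. The first always fails on the same 1% of the examples. The second fails on each example 1% of the time. The rate (1) treats them alike, and any bound that ignores the shape of the posterior must do so (Section 2). We show that under Gaussian noise the second network has a much better guarantee. The relevant quantity, which we call *error overlap*, is essentially the probability that two independent perturbations fail on the same example.

In Section 3 we replace $L_S$ in (1) by the error overlap. We keep the predictor, the criticality term and the generality of the theorem of Chatterji et al. Section 4 shows that the resulting rate is optimal. The main new tool is a PAC-Bayesian inequality in which every example has its own noise level (Lemma A.2). Its proof follows the pattern of Bergmans' (1974) converse for the Gaussian broadcast channel. Earlier multiscale PAC-Bayesian arguments use chaining (Audibert and Bousquet, 2007; Asadi and Abbe, 2020).

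**Notation:** The sample $S=(z_1,\dots,z_m)$ is drawn i.i.d. from $D$. We write $\mathbb E_S$ for the average over $z\in S$ and $\mathbb E_D$ for the expectation over $z\sim D$. The zero-one loss of $f_\Theta$ on $z=(x,y)$ is $\mathbf 1[f_\Theta(x)[y]\le\max_{y'\ne y}f_\Theta(x)[y']]$, and $\mathcal L_D(f_\Theta)$ is its population mean. Logarithms are natural, and $[m]=\{1,\dots,m\}$.

## 2 Towards a sharper criticality bound

### 2.1 Setting

The parameters $\Theta=(\theta_1,\dots,\theta_d)$ form $d$ modules, with $\theta_i\in\mathbb R^{k_i}$ and $k=\sum_ik_i$. We assume only that the loss is jointly measurable in $(\Theta,z)$ and that the initialization $\Theta^0$ is independent of $S$.

Given trained weights $\Theta^F$, rewinding coefficients $\alpha_i\in[0,1]$ and noise levels $\sigma_i\in(0,1]$, let $\theta_i^\alpha=(1-\alpha_i)\theta_i^0+\alpha_i\theta_i^F$. Let $U$ have independent blocks $u_i\sim\mathcal N(0,\sigma_i^2I)$. Define
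$$p(z)=\mathbb P_U\big[f_{\Theta^\alpha+U}\text{ misclassifies }z\big],\qquad L_S=\mathbb E_S\,p,\qquad L_D=\mathbb E_D\,p,$$
$$\mu_i=\frac{\alpha_i^2\|\theta_i^F-\theta_i^0\|_{\rm Fr}^2}{\sigma_i^2},\qquad C=\frac12\sum_{i=1}^dk_i\log\Big(1+\frac{\mu_i}{k_i}\Big).$$
Theorem 3.2 of Chatterji et al. states that, with probability $1-\delta$,
$$L_D\le L_S+\sqrt{\frac{C/2+\log(m/\delta)+\widetilde O(1)}{m-1}}. \tag{2}$$
Their $\widetilde O(1)$ contains one logarithmic term per module. We make our corresponding terms explicit by setting
$$K=C+\log\frac{6m^3}{\delta}+\sum_{i=1}^d\log\Big(10\,m^2k\log^2\frac e{\sigma_i}\Big).$$

### 2.2 What general PAC-Bayesian bounds cannot see

The quantities $p$, $L_S$ and $L_D$ make sense for any posterior. The following elementary example, proved in Appendix B, limits what can be shown in that generality.

**Proposition 2.1.** *Let $0<\epsilon\le1/4$ and $0<\mu\le m/4$. Each of the following holds, for every sample, for some finite hypothesis class, distribution $D$, prior $P$ and sample-dependent posterior $Q$.*

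*(a) $\mathrm{KL}(Q\|P)\le\mu$ and $p(z_j)=\epsilon$ for all $j$, but $L_D-L_S\ge\frac12\sqrt{\epsilon\mu/m}$.*

*(b) $\mathrm{KL}(Q\|P)\le2\epsilon m$ and $p(z_j)=0$ for all $j$, but $\mathbb P_{z\sim D}[p(z)\ge\epsilon]\ge3/4$.*

Thus a bound valid for all posteriors cannot beat (1) using the KL divergence and the numbers $p(z_j)$, even when the errors are spread perfectly evenly. Nor can it control $\mathbb P_D[p\ge\epsilon]$ at a cost of smaller order than $\mathrm{KL}/(\epsilon m)$. Gaussian perturbations escape both limits.

## 3 Generalization bounds based on error overlap

**Definition 3.1 (Error overlap).** Let $v(p)=p^2\log(e/p)$, with $v(0)=0$. The error overlap of the perturbed network is
$$V_S=\frac1m\sum_{j=1}^mv\big(p(z_j)\big).$$

The overlap depends only on the training set, and $V_S\le L_S$ always. If no training example fails with probability above $\epsilon$, then $V_S\le\epsilon\log(e/\epsilon)\,L_S$.

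### 3.1 A PAC-Bayesian bound with the optimal rate

**Theorem 3.2.** *For any architecture, distribution $D$, sample size $m$ and $0<\delta<1$, with probability at least $1-\delta$, simultaneously for all $\Theta^F$, $\alpha$ and $\sigma$,*
$$L_D\le L_S+17\sqrt{\frac{V_SK}{m}}+\frac{32K}{m}.$$

The proof is in Appendix A. It begins by splitting the noise. A fraction $r$ of the variance stays in the posterior, and the rest is averaged inside the loss. This leaves $L_S$ and $L_D$ unchanged and multiplies the KL divergence by at most $1/r$. By hypercontractivity, it lowers the second moment of the loss from $p$ to at most $p^{2/(1+r)}$.

The best choice, $r\approx1/\log(e/p)$, varies with the example and with the trained weights. The entropy power inequality lets us use a different $r$ for each example while paying the KL divergence once. An independent noisy copy of the weights then selects these values.

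A single value of $r$ gives a weaker rate in general, but small constants. Let $U'$ be an independent copy of $U$. Let $T_r$ be the probability that the perturbations $U$ and $rU+\sqrt{1-r^2}\,U'$ of $\Theta^\alpha$ both misclassify a uniformly chosen training example.

**Theorem 3.3.** *With probability at least $1-\delta$, for all $\Theta^F,\alpha,\sigma$ and all $r\in\{1,\frac12,\dots,\frac1m\}$,*
$$L_D\le L_S+\sqrt{\frac{T_r-L_S^2}{r}\cdot\frac{2K}{m}}+\frac{4K}{rm},\qquad\text{and}\qquad T_r\le\mathbb E_S\,p^{2/(1+r)}.$$

At $r=1$ the variance factor $(T_r-L_S^2)/r$ equals $L_S(1-L_S)\le1/4$. This recovers the leading term of the kl inequality, and hence that of (2), with the same constant. If every $p(z_j)$ equals $0.01$, taking $r=1/10$ lowers the factor from $0.0099$ to below $0.0014$.

### 3.2 Rare errors and the trained network

Splitting the noise also controls small values of $p$ on test examples.

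**Theorem 3.4.** *Fix $\epsilon,\eta\in(0,1]$. With probability at least $1-\delta$, for all $\Theta^F$, all $\alpha$, and all $\sigma$ with entries in the grid $\{e^{-s/(mk)}:s=0,1,\dots\}$,*
$$\mathbb P_{z\sim D}[p(z)\ge\epsilon]\le4\,\mathbb E_S\min\Big\{1,\frac{2p}{\epsilon^{1+\eta}}\Big\}+\frac{16K}{\eta m}.$$

Markov's inequality and (1) give order $L_S/\epsilon+K/(\epsilon m)$. Theorem 3.4 with $\eta=1/\log(e/\epsilon)$ gives order $L_S/\epsilon+\log(e/\epsilon)K/m$. With $\eta=1$, the complexity term does not depend on $\epsilon$ at all.

**Deterministic networks.** Chatterji et al. pass to the trained network by assuming $\mathcal L_D(f_{\Theta^F})\le L_D$. Under that assumption, Theorems 3.2 and 3.3 also bound $\mathcal L_D(f_{\Theta^F})$. Theorem 3.4 immediately gives a second route, which allows the perturbation to repair each mistake most of the time.

**Corollary 3.5.** *On the event of Theorem 3.4, suppose that $p(z)\ge\epsilon$ whenever $f_{\Theta^F}$ misclassifies $z$. Then*
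$$\mathcal L_D(f_{\Theta^F})\le\frac{8L_S}{\epsilon^{1+\eta}}+\frac{16K}{\eta m}.$$

If the output is affine in each module separately, the hypothesis holds with all $\alpha_i=1$ and $\epsilon=2^{-d}$. Indeed, adding $u_1,\dots,u_d$ in turn changes the score difference between two fixed classes by conditionally centered Gaussians. We do not establish either hypothesis for general ReLU networks.

## 4 Lower bounds

Neither term of Theorem 3.2 can be improved by more than a constant factor. The first term, including the logarithm in $v$, is already needed for linear classifiers, whatever the profile of error probabilities.

**Theorem 4.1.** *There are absolute constants $c,c_0>0$ with the following property. Let $m\ge2$ and $c_0\log m\le\mu\le m$. In each case below there are a one-module network, an initialization, a distribution and a learning rule such that $\alpha=\sigma=1$, $\mu_1\le\mu$, $K=O(\mu+\log(1/\delta))$, and the stated inequalities hold with probability at least $1/2$.*

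*(a) Let $\pi_1,\dots,\pi_m\in(0,1/2]$ be any list with $V:=\frac1m\sum_lv(\pi_l)\ge\mu/m$. The network is linear, the $p(z_j)$ are independent uniform draws from the list, and*
$$V/2\le V_S\le2V,\qquad L_D-L_S\ge c\sqrt{V\mu/m}.$$

*(b) $V_S\le L_S\le m^{-2}$ and $L_D-L_S\ge c\mu/m$.*

The proof is in Appendix B. Table 1 compares the rates.

**Table 1.** Order of the bound on $L_D-L_S$ when every $p(z_j)$ equals $\epsilon\le1/2$.

| Bound | General $\epsilon$ | At $\epsilon=\sqrt{K/m}$ |
|---|---|---|
| Chatterji et al. | $\sqrt{K/m}$ | $(K/m)^{1/2}$ |
| kl inequality (optimal for general posteriors) | $\sqrt{\epsilon K/m}+K/m$ | $(K/m)^{3/4}$ |
| Theorem 3.2 (optimal for Gaussian noise) | $\epsilon\sqrt{\log(e/\epsilon)K/m}+K/m$ | $(K/m)\sqrt{\log(em/K)}$ |

## 5 Conclusion

We determined, up to constants, the worst-case generalization gap of a rewound and perturbed network in terms of its criticality and error overlap. The gain over (1) is large when errors are spread across examples, and it disappears when the same examples always fail.

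Like the theorem it improves, our main result concerns the perturbed network and is vacuous when $K>m$. We have not measured the overlap of practical networks. Doing so, and finding the sharp constant in Theorem 3.2, are natural next steps.

# Appendix

## A Proofs of Theorems 3.2–3.4

### A.1 Classical tools

Throughout, $G$ and $G'$ are independent standard Gaussian vectors in $\mathbb R^k$, independent of everything else.

**Change of measure.** For bounded measurable $F$, the Donsker–Varadhan formula reads
$$\log\int e^F\,dP=\sup_Q\Big\{\int F\,dQ-\mathrm{KL}(Q\|P)\Big\}.$$
Suppose $F$ depends on the sample and $\mathbb E\int e^F\,dP\le a$. By Markov's inequality, outside an event of probability $ae^{-t}$,
$$\int F\,dQ\le\mathrm{KL}(Q\|P)+t\qquad\text{for all }Q. \tag{3}$$
For $g(w,z)\in[0,1]$ we have $e^{-g}\le1-g/2$, so (3) applies with $a=1$ to $F=m(\frac12\mathbb E_Dg-\mathbb E_Sg)$. It gives
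$$\mathbb E_D\int g\,dQ\le2\,\mathbb E_S\int g\,dQ+\frac{2(\mathrm{KL}(Q\|P)+t)}m. \tag{4}$$

**Hypercontractivity** (Nelson, 1973; Borell, 1982). Let $f\ge0$, $r\in(0,1]$ and $q=\mathbb E[f(\sqrt r\,G+\sqrt{1-r}\,G')\mid G]$. Put $s=1+(a-1)r$. Then $\|q\|_a\le\|f(G)\|_s$ for $a\ge1$, and $\|q\|_a\ge\|f(G)\|_s$ for $a\le1$. Here $\|q\|_a=(\mathbb Eq^a)^{1/a}$ and $\|q\|_0=\exp\mathbb E\log q$.

**Entropy power inequality** (Shannon and Stam; see Dembo et al., 1991). For independent $X,Y$ with finite second moments and finite differential entropies, and $a\in[0,1]$,
$$h(\sqrt a\,X+\sqrt{1-a}\,Y)\ge a\,h(X)+(1-a)\,h(Y).$$

**Poisson median** (Teicher, 1955). A Poisson variable with integer mean $m$ is at most $m$ with probability at least $1/2$.

### A.2 Reduction to a fixed prior and fixed noise levels

We condition on $\Theta^0$ and discretize as in Langford and Caruana (2002) and Chatterji et al. (2020). An *index* is a list of integers $s_i\ge0$ and $0\le h_i\le2m$, for $i\in[d]$. Give it the weight
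$$\omega=\prod_i\frac1{2m+1}\cdot\frac{mk}{(mk+s_i)(mk+s_i+1)}.$$
These weights sum to one. For a fixed index, put $\tilde\sigma_i=e^{-s_i/(mk)}$ and $t=\log(6m^3/(\delta\omega))$.

Use the coordinates $w_i=(\theta_i-\theta_i^0)/\tilde\sigma_i$, and write $\ell(w,z)$ for the loss. Let $P=\mathcal N(0,\Sigma)$, where $\Sigma$ has diagonal blocks $e^{h_i/k_i}I$. For $b\in\mathbb R^k$, define
$$p_b(z)=\mathbb E\,\ell(b+G,z),\qquad\kappa(b)=\mathrm{KL}(\mathcal N(b,I)\|P)=\tfrac12b^\top\Sigma^{-1}b+\kappa(0).$$
For each index, we will prove inequalities that hold for all $b$ outside an event of probability at most $6m^3e^{-t}=\delta\omega$. A union bound then makes them hold for all indices.

Now take any $\Theta^F,\alpha,\sigma$, and put $\xi=K/m$. The three bounds are trivial if $K>m$, so assume $K\le m$. Since $K\ge\log(60m^5)$, this forces $m\ge5$, and then $m\ge K>10$. In particular, $1/m\le\xi/10$. Choose
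$$s_i=\lfloor mk\log(1/\sigma_i)\rfloor,\qquad h_i=\lceil k_i\log(1+\mu_i/k_i)\rceil\le2m,\qquad b_i=\alpha_i(\theta_i^F-\theta_i^0)/\tilde\sigma_i.$$
Then $\sigma_i\le\tilde\sigma_i\le e^{1/(mk)}\sigma_i$ and $\|b_i\|^2\le\mu_i$. Hence
$$\kappa(b)=\frac12\sum_i\Big[(k_i+\|b_i\|^2)e^{-h_i/k_i}-k_i+h_i\Big]\le\frac12\sum_ih_i\le C+\frac d2.$$
Also $1/\omega\le\prod_i6m^2k\log^2(e/\sigma_i)$. Since $6\sqrt e<10$, we obtain
$$\kappa(b)+t\le K. \tag{5}$$

A tilde marks a quantity computed with $\tilde\sigma$ in place of $\sigma$; for example, $\tilde L_S=\mathbb E_Sp_b$. The density of the noise at level $\sigma$ is at most $\prod_i(\tilde\sigma_i/\sigma_i)^{k_i}\le e^{1/m}$ times its density at level $\tilde\sigma$. The two laws are therefore within $1/m$ in total variation. For a correlated pair of perturbations the same argument gives $2/m$. Finally, $0\le v'(p)=p(1+2\log(1/p))\le1.3$. Thus
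$$|p-p_b|\le\frac1m,\qquad|T_r-\tilde T_r|\le\frac2m,\qquad\tilde V_S\le V_S+\frac{1.3}m. \tag{6}$$

### A.3 Splitting the noise

For $r\in(0,1]$, define
$$\ell_r(w,z)=\mathbb E\,\ell(w+\sqrt{1-r}\,G',z),\qquad Q_{b,r}=\mathcal N(b,rI),\qquad P_r=\mathcal N(0,r\Sigma).$$
Then
$$\mathrm{KL}(Q_{b,r}\|P_r)=\frac{b^\top\Sigma^{-1}b}{2r}+\kappa(0)\le\frac{\kappa(b)}r. \tag{7}$$
The random variable $q_r=q_r(b,z)=\ell_r(b+\sqrt r\,G,z)$ lies in $[0,1]$ and has mean $p_b(z)$.

**Lemma A.1.** *Write $p=p_b(z)$, and assume $p>0$ in (ii)–(iv). Then:*

*(i) $\mathbb Eq_r^2\le p^{2/(1+r)}$.*

*(ii) $\mathbb E\log(1/q_{1/2})\le2\log(1/p)$.*

*(iii) $\mathbb E[1/q_r]\le p^{-1/(1-2r)}$ for $r<1/2$.*

*(iv) $\frac12p\log(e/p)\le\mathbb E[q_{1/2}\log(e/q_{1/2})]\le p\log(e/p)$.*

*Proof.* Apply hypercontractivity to the indicator $f=\ell(b+\cdot\,,z)$, for which $\|f(G)\|_s=p^{1/s}$ when $s>0$. The choices $a=2,0,-1$ give (i), (ii) and (iii).

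For all $a\ge1$ we have $\mathbb Eq_r^a\le p^{a/(1+(a-1)r)}$, with equality at $a=1$. Taking right derivatives at $a=1$ gives $\mathbb E[q_r\log q_r]\le(1-r)p\log p$. This implies the lower bound in (iv). The upper bound is Jensen's inequality. ∎

### A.4 A separate noise level for each example

**Lemma A.2.** *Fix $\lambda>0$ and a measurable function $\nu$ from examples to $[N]$, neither depending on $S$. Define*
$$A_{S,\nu}(b)=\lambda\Big(m\,\mathbb E_Dp_b-\sum_{z\in S}p_b(z)\Big)-\frac{\lambda^2m}2\,\mathbb E_D\Big[\nu(z)\,\mathbb E\,q_{1/\nu(z)}(b,z)^2\Big].$$
*Then, with the expectation taken over the sample,*
$$\mathbb E\exp\Big(\sup_b\,[A_{S,\nu}(b)-\kappa(b)]\Big)\le2.$$

*Proof.* The expression is continuous in $b$, so the supremum may be taken over a countable set and is measurable.

*Step 1: a monotone potential.* For a random vector $X$ whose law has finite divergence from $P$, put $J(X)=\mathrm{KL}(\mathrm{law}(X)\|P)-\kappa(0)$. Such an $X$ has finite second moment and entropy, and
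$$J(X)=h(G)-h(X)+\tfrac12\mathbb E[X^\top\Sigma^{-1}X]-\tfrac12\mathbb E[G^\top\Sigma^{-1}G].$$
The entropy power inequality, together with $\mathbb EG=0$, gives
$$J(\sqrt a\,X+\sqrt{1-a}\,G)\le aJ(X). \tag{8}$$
For bounded $F$, let $H_sF(w)=\mathbb EF(w+\sqrt s\,G)$, and define
$$\Psi_r(F)=r\log\int e^{F/r}\,dP_r+r\kappa(0)=\sup_X\big\{\mathbb EF(\sqrt r\,X)-rJ(X)\big\}.$$
The second expression is the Donsker–Varadhan formula. Choosing $X=b/\sqrt r+G$ gives
$$H_rF(b)-\kappa(b)\le\Psi_r(F)-\kappa(0). \tag{9}$$
Let $r<r'$. Given $X$, put $X'=\sqrt{r/r'}\,X+\sqrt{1-r/r'}\,G$. Then $\mathbb EF(\sqrt{r'}X')=\mathbb EH_{r'-r}F(\sqrt r\,X)$, and (8) gives $r'J(X')\le rJ(X)$. Taking the supremum over $X$ yields
$$\Psi_r(H_{r'-r}F)\le\Psi_{r'}(F). \tag{10}$$

*Step 2: a Poisson sample.* Extend $S$ to an infinite i.i.d. sequence. Let $\Pi$ consist of its first $M$ terms, where $M$ is an independent Poisson variable with mean $m$. Define $A_{\Pi,\nu}$ by summing over $\Pi$ instead of $S$, keeping the factors $m$ unchanged.

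For $n\in[N]$, put $r_n=1/n$ and $\tau_n(w,z)=\lambda n\,\ell_{r_n}(w,z)\mathbf 1[\nu(z)=n]$. Define
$$F_n(w)=r_n\Big(m\,\mathbb E_D\big[\tau_n(w,z)-\tfrac12\tau_n(w,z)^2\big]-\sum_{z\in\Pi}\tau_n(w,z)\Big).$$
Each $F_n$ is almost surely bounded, and $A_{\Pi,\nu}=\sum_nH_{r_n}F_n$. The $F_n$ are independent, because they depend on restrictions of a Poisson process to disjoint sets. The Poisson Laplace formula and $e^{-\tau}\le1-\tau+\tau^2/2$ for $\tau\ge0$ give, for every $w$,
$$\mathbb Ee^{F_n(w)/r_n}=\exp\Big(m\,\mathbb E_D\big[e^{-\tau_n}-1+\tau_n-\tfrac12\tau_n^2\big]\Big)\le1. \tag{11}$$

*Step 3: removing one level at a time.* Let $R_n=\sum_{l\le n}H_{r_l-r_n}F_l$. Then $A_{\Pi,\nu}=H_{r_N}R_N$, and $R_n=F_n+H_{r_{n-1}-r_n}R_{n-1}$ for $n\ge2$.

The map $y\mapsto y^{r_n}$ is concave. Jensen's inequality with (11), followed by (10), gives
$$\mathbb E\big[e^{\Psi_{r_n}(R_n)}\mid F_1,\dots,F_{n-1}\big]\le e^{\Psi_{r_n}(H_{r_{n-1}-r_n}R_{n-1})}\le e^{\Psi_{r_{n-1}}(R_{n-1})}.$$
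By (11) we also have $\mathbb Ee^{\Psi_1(R_1)}\le e^{\kappa(0)}$. Iterating and using (9), we obtain
$$\mathbb E\exp\Big(\sup_b\,[A_{\Pi,\nu}(b)-\kappa(b)]\Big)\le1.$$

*Step 4: returning to $m$ examples.* On the event $M\le m$ we have $A_{\Pi,\nu}\ge A_{S,\nu}$, because $p_b\ge0$. This event is independent of $S$ and has probability at least $1/2$. The lemma follows. ∎

### A.5 Proof of Theorem 3.2

*Step 1: selecting the noise levels.* For $w\in\mathbb R^k$, define the bounded integer-valued function
$$\nu_w(z)=1+\Big\lceil2\log\frac1{\max\{\ell_{1/2}(w,z),\,1/(2m)\}}\Big\rceil.$$
Fix $b$ and $z$, and write $p=p_b(z)$. For each integer $n\ge1$, the weighted AM–GM inequality gives
$$p^{\frac{n-1}{n+1}}=(ep)^{\frac{n-1}{n+1}}\big(e^{-(n-1)/2}\big)^{\frac2{n+1}}\le\frac{n-1}{n+1}\,ep+\frac2{n+1}\,e^{-(n-1)/2}.$$
With Lemma A.1(i), this implies
$$n\,\mathbb Eq_{1/n}^2\le n\,p^{\frac{2n}{n+1}}\le e(n-1)p^2+2p\,e^{-(n-1)/2}.$$
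Take $n=\nu_w(z)$ with $w\sim Q_{b,1/2}$. If $p>0$, Lemma A.1(ii) gives $\mathbb E_w[n-1]\le1+4\log(1/p)$. The definition of $\nu_w$ gives $\mathbb E_we^{-(n-1)/2}\le p+1/(2m)$. Since $e+2<4e<11$,
$$\mathbb E_{w\sim Q_{b,1/2}}\Big[\nu_w(z)\,\mathbb E\,q_{1/\nu_w(z)}(b,z)^2\Big]\le11\,v(p)+\frac1m. \tag{12}$$
If $p=0$, the left side is zero and (12) still holds.

*Step 2: a bound with the population overlap.* Fix $\lambda=1/l$ with $l\in[m]$, and let $F(w)=\sup_b[A_{S,\nu_w}(b)-\kappa(b)]$. This function is bounded and jointly measurable in $(S,w)$. Lemma A.2 gives $\mathbb E\int e^F\,dP_{1/2}\le2$. By (3) and (7), outside an event of probability $2e^{-t}$, every $b$ satisfies
$$\mathbb E_{w\sim Q_{b,1/2}}A_{S,\nu_w}(b)-\kappa(b)\le\int F\,dQ_{b,1/2}\le2\kappa(b)+t.$$
Take a union bound over $l$, and write $\tilde V_D=\mathbb E_Dv(p_b)$. For the index and the $b$ chosen in Section A.2, (5) and (12) give
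$$\tilde L_D-\tilde L_S\le\frac{11\tilde V_D+1/m}{2l}+3l\xi\qquad\text{for all }l\in[m]. \tag{13}$$

*Step 3: passing to the training overlap.* Consider
$$g((w,w'),z)=\ell(w,z)\,\ell_{1/2}(w',z)\log\frac e{\ell_{1/2}(w',z)}\in[0,1].$$
By Lemma A.1(iv), its mean under $Q_{b,1}\otimes Q_{b,1/2}$ lies between $\frac12v(p_b(z))$ and $v(p_b(z))$. By (7), the divergence of this posterior from $P_1\otimes P_{1/2}$ is at most $3\kappa(b)$. So (4) gives, outside an event of probability $e^{-t}$,
$$\tilde V_D\le4\tilde V_S+12\xi. \tag{14}$$

*Step 4: optimizing.* Put $B=22V_S+69\xi$. Combining (6), (13), (14) and $1/m\le\xi/10$ gives
$$L_D-L_S\le\frac Bl+3l\xi+0.2\,\xi.$$
Choose $l=\lceil\sqrt{B/(3\xi)}\rceil$. This lies in $[m]$, since $B/(3\xi)\le m+23\le m^2$. Then
$$L_D-L_S\le2\sqrt{3B\xi}+3.2\,\xi\le2\sqrt{66V_S\xi}+(2\sqrt{207}+3.2)\,\xi\le17\sqrt{V_S\xi}+32\,\xi.$$
The failure probability for each index is at most $(2m+1)e^{-t}\le\delta\omega$. ∎

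### A.6 Proof of Theorem 3.3

Two perturbations that share a fraction $r$ of their variance have correlation $r$. Hence $\tilde T_r=\mathbb E_S\mathbb Eq_r^2$. The same identity and Lemma A.1(i), applied with the unrounded $\sigma$, give the stated bound on $T_r$. They also give $L_S^2\le T_r\le L_S$.

We use the exponential inequality behind the bound of Mhammedi et al. (2019). For $X\ge-1$ and $0<\lambda<1$,
$$\lambda X-\frac{\lambda^2X^2}{2(1-\lambda)}\le\log(1+\lambda X),\qquad\text{so}\qquad\mathbb E\exp\Big(\lambda(X-\mathbb EX)-\frac{\lambda^2X^2}{2(1-\lambda)}\Big)\le1.$$
Apply this to $X=a-\ell_r(w,z)$, with $a\in\{0,\frac1m,\dots,1\}$ and $\lambda=1/(l+1)$ for $l\in[m]$. Use (3) with prior $P_r$, and take a union bound over $(r,a,l)$. The failure probability is $m^2(m+1)e^{-t}\le\delta\omega$. By (5) and (7),
$$\tilde L_D-\tilde L_S\le\frac{\tilde T_r-\tilde L_S^2+(a-\tilde L_S)^2}{2l}+\frac{(l+1)\xi}r.$$
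Choose $a$ nearest to $\tilde L_S$. By (6), the numerator is at most $W=T_r-L_S^2+5/m<1$. Taking $l=\lceil\sqrt{Wr/(2\xi)}\rceil\in[m]$ gives
$$L_D-L_S\le\sqrt{\frac{2W\xi}r}+\frac{2\xi}r+\frac2m\le\sqrt{\frac{2(T_r-L_S^2)\xi}r}+\frac{4\xi}r.$$
The last step uses $10/m\le\xi\le\xi/r$. ∎

### A.7 Proof of Theorem 3.4

On the grid, $\tilde\sigma=\sigma$ and $p_b=p$. Put $r=\eta/(2+2\eta)$, so that $1/(1-2r)=1+\eta$ and $1/r\le4/\eta$. Let
$$g(w,z)=\mathbf 1\big[\ell_r(w,z)\ge\epsilon^{1+\eta}/2\big].$$
If $p(z)\ge\epsilon$, then Lemma A.1(iii) and Markov's inequality for $1/q_r$ give $\mathbb P[q_r<\epsilon^{1+\eta}/2]\le1/2$. Together with Markov's inequality for $q_r$, this shows
$$\tfrac12\mathbf 1[p(z)\ge\epsilon]\le\int g\,dQ_{b,r}\le\min\Big\{1,\frac{2p(z)}{\epsilon^{1+\eta}}\Big\}.$$
Apply (4) with prior $P_r$. By (5) and (7), its last term is at most $2\xi/r\le8\xi/\eta$. Multiplying by two proves the theorem. ∎

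## B Proofs of the lower bounds

### B.1 Proof of Proposition 2.1

Let $D$ be uniform on $[4m]$. A hypothesis is a vector in $\{0,1\}^{4m}$, and its loss on $z$ is its $z$-th coordinate. At least three quarters of the points are absent from the sample.

(a) Put $\epsilon'=\epsilon+\sqrt{\epsilon\mu/(2m)}\le1/2$. Let $P$ have independent Bernoulli$(\epsilon')$ coordinates. Obtain $Q$ by changing the sampled coordinates to Bernoulli$(\epsilon)$. Bounding the divergence of each coordinate by its $\chi^2$ divergence,
$$\mathrm{KL}(Q\|P)\le\frac{m(\epsilon'-\epsilon)^2}{\epsilon'(1-\epsilon')}\le\mu,\qquad L_D-L_S\ge\tfrac34(\epsilon'-\epsilon)\ge\tfrac12\sqrt{\epsilon\mu/m}.$$

(b) Let $P$ have independent Bernoulli$(\epsilon)$ coordinates, and let $Q$ set the sampled coordinates to zero. Then $\mathrm{KL}(Q\|P)\le-m\log(1-\epsilon)\le2\epsilon m$, and every unsampled point has $p=\epsilon$. ∎

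### B.2 Proof of Theorem 4.1

In both constructions every label is positive, and the network errs when its scalar score is at most zero. The claim about $K$ follows from $C\le\mu/2$ and $\log(mk)=O(\mu)$.

**(a)** Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The score is $\langle\theta,x\rangle$, with $x$ uniform on the standard basis of $\mathbb R^m$. Set
$$\theta_l^0=-\Phi^{-1}(\pi_l),\qquad a_l=\sqrt{\frac{\mu\,v(\pi_l)}{mV}}\le1.$$
The learning rule subtracts $a_l$ from coordinate $l$ if $e_l$ is not in the sample, and otherwise leaves it unchanged. Then $\mu_1\le\sum_la_l^2=\mu$, and the $p(z_j)$ are independent uniform draws from the list.

For $s\le0$ and $0\le a\le1$, we have $\Phi(s+a)-\Phi(s)\ge e^{-1/2}a\,\varphi(s)$. The ratio $\varphi(\Phi^{-1}(\pi))/\sqrt{v(\pi)}$ is positive and continuous on $(0,1/2]$, and tends to $\sqrt2$ as $\pi\to0$. It is therefore bounded below. So, for an absolute $c_1>0$,
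$$L_D\ge\frac1m\sum_l\pi_l+\frac{c_1}m\sqrt{\frac\mu{mV}}\;Y,\qquad\text{where }Y=\sum_{l:\ e_l\text{ unsampled}}v(\pi_l).$$
We have $\mathbb EY=(1-1/m)^mmV\ge mV/4$. The events that distinct points are unsampled are negatively correlated, so $\operatorname{Var}Y\le mV$. The variables $L_S$ and $V_S$ have means $\frac1m\sum_l\pi_l$ and $V$, and variances at most $V/m$.

By Chebyshev's inequality, outside an event of probability $64/\mu+1/16+4/\mu$,
$$Y\ge\frac{mV}8,\qquad L_S\le\frac1m\sum_l\pi_l+4\sqrt{\frac Vm},\qquad|V_S-V|\le\frac V2.$$
Then $L_D-L_S\ge(c_1\sqrt\mu/8-4)\sqrt{V/m}$. Taking $c_0$ large proves (a).

**(b)** Let $k=\lceil e^{\mu/16}\rceil$, and let $x\in\{0,1\}^k$ have independent Bernoulli$(\beta)$ coordinates, with $\beta=\mu/(32m)$. The score is $\sqrt\mu/2-\max_l\theta_lx_l$, and $\theta^0=0$.

A given coordinate vanishes on the whole sample with probability $(1-\beta)^m\ge e^{-\mu/16}$. So with probability at least $1-1/e$, some coordinate $l^*$ does. The learning rule then returns $\theta^F=\sqrt\mu\,e_{l^*}$, and otherwise returns zero.

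When $l^*$ exists, a training error requires some noise coordinate to be at least $\sqrt\mu/2$. Thus, for $c_0\ge32$,
$$L_S\le\tfrac12ke^{-\mu/8}\le e^{-\mu/16}\le m^{-2}.$$
A test example with $x_{l^*}=1$ is misclassified with probability at least $1/2$, so $L_D\ge\mu/(64m)$. For large $c_0$, it follows that $L_D-L_S\ge\mu/(128m)$. ∎
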